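\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\rRM}{r_{\mathrm{RM}}}
\newcommand{\rG}{r_{\mathrm{G}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\softmax}{softmax}

\title{Why Does Low Reward Variance Slow Down RLHF?\\ A Short Energy Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Razin et al.\ (2025) proved that Reinforcement Learning from Human Feedback (RLHF) is slow when the reward model has low variance $v$ under the initial policy: for any autoregressive policy, gradient flow needs time $\Omega(v^{-1/3})$ to raise any bounded expected reward by a constant.
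We give a self-contained, half-page proof of this theorem.
Changing a probability quickly requires a large gain in the objective, whereas little gain is available while all probabilities are close, in ratio, to their initial values.
The proof neither computes the policy gradient nor follows the variance through training.
It also gives a stronger bound, with the optimal exponent $1/2$ and no dependence on the KL regularization coefficient.
The two consequences for reward model evaluation drawn by Razin et al.\ follow with one additional short lemma.
\end{abstract}

\section{Introduction}

In RLHF, a language model, or \emph{policy}, is trained by policy gradient to obtain high scores from a learned reward model.
Such reward models are usually judged by how accurately they rank outputs.
Razin, Wang, Strauss, Wei, Lee, and Arora~\cite{razin2025} showed that this criterion misses an obstacle to optimization.
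Their main theorem (Theorem~1 in~\cite{razin2025}, stated in full as Theorem~4) says that training is slow whenever the reward model has low \emph{reward variance} under the initial policy, whatever its accuracy.

The hypothesis concerns only the initial policy, while the conclusion concerns a long stretch of training.
To connect the two, the original proof bounds the gradient by the current variance of a KL-regularized reward.
It then derives a differential inequality for that variance, and shows separately that the regularized reward stays bounded for long enough.
This raises the question:
\begin{center}
\textbf{\emph{can slow optimization be proved without following the variance through training?}}
\end{center}

We show that it can, using the classical energy method for gradient flows~\cite{bronsard1990,jin2018}.
Before an expected reward can rise by $\gamma$, the probability of some output must change by a factor of $1\pm\gamma$.
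When this first happens, the objective has gained at most $\gamma$ times the \emph{initial} standard deviation of the reward.
Under gradient flow, the squared distance traveled is at most the elapsed time multiplied by the gain in the objective.
A fixed distance and a small gain therefore force a long time.

Section~\ref{sec:main} carries out this argument in full and obtains a bound that implies the original one, constants included.
Section~\ref{sec:tight} shows that the new bound is tight.
Section~\ref{sec:teachers} recovers the two theorems of~\cite{razin2025} that compare reward models.

\section{Preliminaries}

We work in the setting of~\cite{razin2025}.
Let $\V$ be a finite vocabulary, $\X$ a set of prompts, and $\Y=\V^L$ the set of outputs.
We write $\|\cdot\|$ for the Euclidean norm, $e_k$ for a standard basis vector, and $\one_y$ for the indicator function of an output $y$.

\subsection{The RLHF Objective}

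Given a finite training set $\Sc\subseteq\X$, a reward model $\rRM:\X\times\Y\to[-1,1]$, an initial policy $\pi_0$, and a coefficient $\lambda\ge0$, RLHF maximizes
\begin{equation}\label{eq:obj}
\phi(\theta):=\E_{x\sim\Sc}\Big[\E_{y\sim\pi_\theta(\cdot|x)}[\rRM(x,y)]-\lambda\,\KL\big(\pi_\theta(\cdot|x)\,\|\,\pi_0(\cdot|x)\big)\Big],
\end{equation}
where $x$ is uniform on $\Sc$.

\subsection{Reward Variance and Reward Deviation}

\begin{definition}\label{def:dev}
The average initial \emph{reward variance} and \emph{reward deviation} are, respectively,
\[
v:=\E_{x\sim\Sc}\Big[\Var_{y\sim\pi_0(\cdot|x)}[\rRM(x,y)]\Big],
\qquad
m:=\E_{x\sim\Sc}\Big[\min_{b\in\R}\,\E_{y\sim\pi_0(\cdot|x)}\big|\rRM(x,y)-b\big|\Big].
\]
\end{definition}

Taking $b$ to be the mean reward of each prompt and applying the Cauchy--Schwarz inequality gives $m\le\sqrt v$.
Since $v\le1$,
\begin{equation}\label{eq:mv}
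m\le v^{1/2}\le v^{1/3}.
\end{equation}

\section{Theory: An Energy Argument for Slow Reward Maximization}

\subsection{Technical Setting}\label{sec:setting}

\textbf{Policy and optimization.}
The policy is a general autoregressive model,
\[
\pi_\theta(y|x)=\prod_{l=1}^L\softmax\big(f_\theta(x,y_{<l})\big)_{y_l},
\]
whose logits $f_\theta(x,y_{<l})\in\R^{|\V|}$ are differentiable in $\theta$.
The parameters follow gradient flow, $\dot\theta(t)=\nabla\phi(\theta(t))$, starting from $\pi_{\theta(0)}=\pi_0$.
We abbreviate $\pi_t:=\pi_{\theta(t)}$ and $\phi_t:=\phi(\theta(t))$.

\medskip\noindent
\textbf{Time to improve.}
Fix $\gamma>0$, a prompt $x\in\X$, and a reward function $r:\X\times\Y\to[-1,1]$.
The prompt need not belong to $\Sc$, and $r$ need not be related to $\rRM$.
Let $t_\gamma$ be the first time at which
\[
\E_{y\sim\pi_t(\cdot|x)}[r(x,y)]\ge\E_{y\sim\pi_0(\cdot|x)}[r(x,y)]+\gamma,
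\]
with $t_\gamma=\infty$ if this never happens.
Let $J$ be the supremum of the spectral norm of the Jacobian $\partial_\theta f_\theta(x',y_{<l})$ at $\theta(t)$, over all $x'\in\X$, $y\in\Y$, $l\le L$, and $t\le t_\gamma$.

\medskip\noindent
\textbf{The bound to be proved.}
In this notation, Theorem~4 of~\cite{razin2025} states that
\begin{equation}\label{eq:original}
t_\gamma\ge\frac{\min\big\{1-e^{-\gamma/9},\,1-e^{-7/(3\lambda)}\big\}}{8L^2J^2\,v^{1/3}},
\end{equation}
where $e^{-7/(3\lambda)}:=0$ for $\lambda=0$.
Here and below, a zero denominator means that $t_\gamma=\infty$.

\subsection{Low Reward Deviation Forces Slow Reward Maximization}\label{sec:main}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, for every initial policy and every $\lambda\ge0$,
\[
t_\gamma\;\ge\;\frac{\ln(1+\gamma)}{4L^2J^2\,m}\;\ge\;\frac{\ln(1+\gamma)}{4L^2J^2\,\sqrt v}.
\]
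In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
We may assume that $t_\gamma$ and $J$ are finite, and hence that $\gamma\le2$.
For $t\le t_\gamma$, define
\[
w_t(x',y):=\frac{\pi_t(y|x')}{\pi_0(y|x')},
\qquad
\delta(t):=\max_{x'\in\Sc\cup\{x\},\;y\in\Y}\big|w_t(x',y)-1\big|.
\]

\emph{Step 1: changing a probability requires time or a gain in the objective.}
Every probability vector $p$ satisfies $\|e_k-p\|^2=1-2p_k+\|p\|^2\le2$.
By the chain rule, $\nabla\ln\pi_\theta(y|x')$ is a sum of $L$ vectors of the form $e_k-p$, each multiplied by a transposed Jacobian.
Hence $|\frac{d}{dt}\ln w_t|\le\sqrt2LJ\|\dot\theta\|$.
Since $\frac{d}{dt}\phi_t=\|\dot\theta\|^2$, the Cauchy--Schwarz inequality gives\footnote{Continuity of the Jacobian is not needed for integrating. The function $\phi_t$ is monotone, so its derivative $\|\dot\theta\|^2$ is integrable, and the fundamental theorem of calculus holds for every everywhere differentiable function with an integrable derivative~\cite[Theorem~7.21]{rudin}.}
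\begin{equation}\label{eq:energy}
\big(\ln w_t(x',y)\big)^2\le2L^2J^2\Big(\int_0^t\|\dot\theta(s)\|\,ds\Big)^2\le2L^2J^2\,t\,(\phi_t-\phi_0).
\end{equation}

\emph{Step 2: gaining reward requires changing a probability.}
Fix a prompt in $\Sc\cup\{x\}$.
As $\E_{\pi_0}[w_t]=1$, every $g:\Y\to\R$ and $b\in\R$ satisfy
\[
\E_{\pi_t}[g]-\E_{\pi_0}[g]=\E_{\pi_0}\big[(w_t-1)(g-b)\big]\le\delta(t)\,\E_{\pi_0}|g-b|.
\]
With $g=r(x,\cdot)$ and $b=0$, this shows that $\delta(t_\gamma)\ge\gamma$.
Now take $g=\rRM(x',\cdot)$, minimize over $b$, and average over $x'\in\Sc$.
The KL term in \eqref{eq:obj} is non-negative and initially zero, so
\begin{equation}\label{eq:gain}
\phi_t-\phi_0\le\delta(t)\,m.
\end{equation}

\emph{Step 3: compare the two.}
Since $\delta$ is continuous and $\delta(0)=0$, there is a time $\tau\le t_\gamma$ with $\delta(\tau)=\gamma$.
Some ratio $w_\tau(x',y)$ then equals $1\pm\gamma$, and in either case $|\ln w_\tau(x',y)|\ge\ln(1+\gamma)$.
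By \eqref{eq:energy} and \eqref{eq:gain} at time $\tau$,
\[
\big(\ln(1+\gamma)\big)^2\le2L^2J^2\,t_\gamma\,\gamma\,m.
\]
Concavity and $\ln3>1$ give $\gamma\le2\ln(1+\gamma)$ on $[0,2]$, which yields the first bound.
The second bound and \eqref{eq:original} follow from \eqref{eq:mv} and $\ln(1+\gamma)\ge\gamma/2\ge1-e^{-\gamma/9}$.
\end{proof}

\noindent
\textbf{What the argument removes.}
The original proof~\cite[Appendices~C.2--C.4]{razin2025} has four ingredients:
\emph{(i)} a gradient bound, obtained by truncating rewards and applying Chebyshev's inequality (Proposition~2 there);
\emph{(ii)} an estimate for the time derivative of the variance of the regularized reward $\rRM-\lambda\ln w_t$ (Lemma~5);
\emph{(iii)} the solution of a nonlinear differential inequality (Lemma~1); and
\emph{(iv)} a bootstrap that keeps the regularized reward bounded (Lemma~6).
One can shorten that route by proving \emph{(i)} with the Cauchy--Schwarz inequality, as in~\cite[Theorem~A.2]{wang2026}, which also makes \emph{(iv)} unnecessary.
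Its core, \emph{(ii)} and \emph{(iii)}, still remains.
The proof above uses none of these four results.

\medskip\noindent
\textbf{The form of the regularizer is irrelevant.}
The KL term enters only in \eqref{eq:gain}, through its sign.
Theorem~\ref{thm:main} therefore holds unchanged for any differentiable penalty that is minimized at $\theta(0)$, such as the KL divergence with its arguments swapped or $\|\theta-\theta(0)\|^2$.

\subsection{The Lower Bound Is Tight}\label{sec:tight}

For fixed $\gamma\in(0,1)$, the dependence of Theorem~\ref{thm:main} on $L$, $J$, and $m$ is optimal, and so is the exponent of $v$.

\begin{proposition}\label{prop:tight}
Fix $L\ge1$, $J>0$, and $\gamma\in(0,1)$.
There is a family of instances in which $m\to0$ and $t_\gamma L^2J^2m\to1$.
There is also a family in which $v\to0$ and $t_\gamma\sqrt v$ is a finite constant.
\end{proposition}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:tight})]
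Let a single parameter control the bias of $L$ independent binary tokens, and reward only one constant string.
Then $t_\gamma$ is an explicit integral.
Making the string rare gives the first family, and making its reward small gives the second.
\end{proof}

The bound in terms of $m$ can be much stronger than the one in terms of $v$.
For a $\{0,1\}$-valued reward model with average initial success probability $p_0$, taking $b=0$ gives $m\le p_0$.
The time is then $\Omega(1/p_0)$, whereas the variance alone may give only $\Omega(1/\sqrt{p_0})$.

\subsection{The Separations Between Reward Models Also Have Short Proofs}\label{sec:teachers}

The other two theorems of~\cite{razin2025} concern \emph{tabular} policies, $\pi_\theta(\cdot|x)=\softmax(\theta_{:,x})$, and measure $t_\gamma$ with respect to a ground truth reward $\rG$ at a prompt $x\in\Sc$.

\begin{theorem}[Abridged version of Theorems~\ref{thm:acc} and~\ref{thm:policies}; due to~\cite{razin2025}]\label{thm:abridged}
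Consider a tabular policy and a sufficiently small $\lambda$.
Call an output \emph{good} if its ground truth reward exceeds the initial expected ground truth reward by more than $\gamma$.
\begin{itemize}
\item \textbf{Accuracy does not determine speed.}
If $y^\star$ is good, then a perfectly accurate reward model can make $t_\gamma$ arbitrarily large, while any ranking with $y^\star$ strictly first is realized by a reward model with $t_\gamma=O(1/\pi_0(y^\star|x))$.
\item \textbf{The better reward model depends on the initial policy.}
Given two good outputs, there are two reward models and two families of initial policies such that each model gives $t_\gamma=O(1)$ on one family and an arbitrarily large $t_\gamma$ on the other.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch (full proofs in Appendices~\ref{app:tabular}--\ref{app:policies})]
We use the constructions of~\cite{razin2025}, with rescaled rewards.
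The lower bounds follow from Theorem~\ref{thm:main} with $L=J=1$, so they need no separate tabular analysis.
For the upper bounds, the reward model is close to a multiple of $\one_{y^\star}$.
A single $\ell_1$ estimate controls all other contributions to the gradient, and shows that $1/\pi_t(y^\star|x)$ decreases at least linearly until time $t_\gamma$.
\end{proof}

\section{Related Work}

\textbf{Reward variance and optimization.}
The link between low reward variance and vanishing gradients is due to~\cite{razin2024}, which also analyzed the resulting slowdown for a linear model.
The theorem reproved here is from~\cite{razin2025}.
For tabular policies, Proposition~3 of that paper already has the exponent $1/2$ and no dependence on $\lambda$.
Bounding log-probability ratios by the length of the trajectory, as in the first inequality of \eqref{eq:energy}, also appears there, inside the proof of Lemma~6.
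Later methods for increasing reward variance~\cite{yang2025,wei2025} invoke the theorem with exponent $1/3$.
Gradient bounds proportional to the reward standard deviation, at a fixed policy, appear in~\cite{wang2026} and, for binary rewards, in~\cite{mahrooghi2026}.
We are not aware of another published proof of \eqref{eq:original}, or of an earlier bound in terms of $m$ for general autoregressive policies.

\medskip\noindent
\textbf{Plateaus of softmax policy gradient.}
Mei et al.~\cite{mei2020} proved escape time lower bounds for tabular policies that give little initial probability to the optimal action.
Shang et al.~\cite{shang2026} showed that linear softmax policies can stall near outputs of mediocre reward.
The latter plateau arises during training, and is not captured by a bound that depends only on the initial spread of rewards.

\medskip\noindent
\textbf{Energy methods.}
Deducing slow motion from a small energy budget is a classical idea.
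Bronsard and Kohn~\cite{bronsard1990} used it for phase boundaries, and its discrete form is the ``improve or localize'' principle of Jin, Netrapalli, and Jordan~\cite{jin2018}.
The identity in Step~2 is ordinary importance weighting with a baseline.
Our contribution is to combine these tools through the largest relative change in a probability.

\section{Conclusion}

The slowness of RLHF under low reward variance follows from two elementary inequalities, \eqref{eq:energy} and \eqref{eq:gain}, compared at a single time.
They explain why it suffices to measure the spread of rewards under the initial policy, and why regularizing toward that policy cannot circumvent the lower bound.

\subsection{Limitations and Future Work}

Like~\cite{razin2025}, we assume exact gradient flow, and the bound weakens if the Jacobian grows during training.
Sampled gradients and adaptive optimizers do not satisfy $\frac{d}{dt}\phi_t=\|\dot\theta\|^2$, so covering them requires a substitute for this identity.
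Moreover, Proposition~\ref{prop:tight} establishes tightness only for particular instances.
A large reward deviation does not by itself guarantee fast optimization.

\appendix

\section{Detailed Statements of the Tabular Results}\label{app:statements}

This appendix restates Theorems~5 and~6 of~\cite{razin2025} with their original constants.
Nothing in the appendices is needed for Theorem~\ref{thm:main}.

Let the policy be tabular, fix $x\in\Sc$, and omit $x$ from the notation.
The time $t_\gamma$ refers to a ground truth reward $\rG:\Y\to[-1,1]$.
Set
\[
V_0:=\E_{\pi_0}[\rG],\qquad
K:=-\ln\min_{y\in\Y}\pi_0(y).
\]
For a good output $y$, that is, one with $\rG(y)>V_0+\gamma$, set
\[
\rho(y):=\frac{V_0+\gamma+1}{\rG(y)+1}\in(0,1).
\]
Fix any distribution over unordered pairs of outputs.
The \emph{accuracy} of $\rRM$ is the probability that $\rRM(y)-\rRM(y')$ and $\rG(y)-\rG(y')$ have the same sign in $\{-1,0,1\}$.
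It depends only on how $\rRM$ orders the outputs.

\begin{theorem}\label{thm:acc}
Let $T\ge1$, let $y^\star$ be good, and write $p_0=\pi_0(y^\star)$ and $\rho=\rho(y^\star)$.
\begin{itemize}
\item Every accuracy attained by some reward model is attained by one for which
\[
t_\gamma\ge2|\Sc|\big(1-e^{-\gamma/2}\big)T.
\]
\item Every accuracy attained by some reward model ranking $y^\star$ strictly first is attained by one for which
\[
t_\gamma\le\frac{4|\Sc|}{(1-\rho)^4}\Big(\frac1{p_0}-\frac1\rho\Big)
\qquad\text{whenever}\qquad
\lambda\le\frac{p_0(1-\rho)^4}{8\big(2K+\frac1{2e}\big)}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Definition~3 of~\cite{razin2025} allows ties for first place, but the construction there ranks $y^\star$ strictly first, and we follow the construction.
Ties cannot be allowed in general.
With two outputs, a constant reward model ties $y^\star$ for first and has accuracy zero, yet for $\lambda=0$ no reward model of accuracy zero increases the probability of $y^\star$.
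\end{remark}

\begin{theorem}\label{thm:policies}
Let $T\ge1$, $c\in(0,1)$, and $V_0\in(-1,1)$, and suppose that $\rG(y_1),\rG(y_2)>V_0+\gamma$.
For $\{i,j\}=\{1,2\}$, write $\rho_i=\rho(y_i)$ and
\[
\Pi_i:=\big\{\pi_\theta:\ \E_{\pi_\theta}[\rG]=V_0,\ \ \pi_\theta(y_i)\ge c,\ \ \pi_\theta(y_j)\le T^{-2}\big\}.
\]
There are reward models $r_1,r_2$ such that the following hold whenever $\pi_0\in\Pi_i$.
\begin{itemize}
\item Training with $r_j$ gives $t_\gamma\ge\frac{|\Sc|}{\sqrt2}\big(1-e^{-\gamma/2}\big)T$.
\item Training with $r_i$ gives
\[
t_\gamma\le\frac{2|\Sc|}{(1-\rho_i)^3}\Big(\frac1c-\frac1{\rho_i}\Big)
\qquad\text{whenever}\qquad
\lambda\le\frac{c(1-\rho_i)^3}{16\big(2K+\frac1{2e}\big)}.
\]
\end{itemize}
\end{theorem}

\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Take one prompt, two tokens, $\lambda=0$, and logits $f_\theta\equiv(J\theta,0)$ with $\theta\in\R$.
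The Jacobian has norm $J$.
Let $y^\star$ consist of $L$ copies of the first token, and set $r=\one_{y^\star}$ and $\rRM=\epsilon\one_{y^\star}$ with $\epsilon\in(0,1]$.
The probability $p=\pi_\theta(y^\star)$ satisfies $dp/d\theta=LJp(1-p^{1/L})$.
Since $\phi=\epsilon p$, gradient flow gives $\dot p=\epsilon(dp/d\theta)^2$.
Starting from $p_0<\min\{1/2,1-\gamma\}$, we obtain
\[
t_\gamma=\frac1{\epsilon L^2J^2}\int_{p_0}^{p_0+\gamma}\frac{dp}{p^2(1-p^{1/L})^2},
\qquad m=\epsilon p_0,\qquad v=\epsilon^2p_0(1-p_0).
\]
Substituting $p=p_0s$ and using dominated convergence,
\[
t_\gamma L^2J^2m=\int_1^{1+\gamma/p_0}\frac{ds}{s^2\big(1-(p_0s)^{1/L}\big)^2}\;\longrightarrow\;\int_1^\infty\frac{ds}{s^2}=1
\qquad\text{as }p_0\to0.
\]
Domination holds because $p_0s\le p_0+\gamma$ stays bounded away from one.
If instead $p_0$ is fixed and $\epsilon\to0$, then $v\to0$ while $t_\gamma\sqrt v$ does not change. \qed

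\subsection{Two Bounds for Tabular Policies}\label{app:tabular}

We use the notation of Appendix~\ref{app:statements}.
The column $\theta_{:,x}$ follows the gradient flow of the objective for the single prompt $x$, slowed by a factor of $|\Sc|$.
In particular, rewards at other prompts can be chosen arbitrarily.
Regard each output as one token, so that $L=J=1$.
Theorem~\ref{thm:main}, with $b=0$ in Definition~\ref{def:dev}, gives
\begin{equation}\label{eq:tabslow}
t_\gamma\ge\frac{|\Sc|\ln(1+\gamma)}{4\,\E_{\pi_0}|\rRM|}\ge\frac{2|\Sc|\big(1-e^{-\gamma/2}\big)}{5\,\E_{\pi_0}|\rRM|}.
\end{equation}
The last step uses $\sqrt e>8/5$ and $\ln(1+\gamma)\ge\sqrt e\,(1-e^{-\gamma/2})$.
To verify the latter, note that both sides vanish at zero, and compare their derivatives using $e^{(\gamma-1)/2}\ge(1+\gamma)/2$.

The next lemma supplies the upper bounds.
The threshold $\rho$ and the quadratic growth estimate for the probability of $y^\star$ follow the plan of Proposition~4 in~\cite{razin2025}.

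\begin{lemma}\label{lem:fast}
Let $y^\star$ be good, $p_0=\pi_0(y^\star)$, and $\rho=\rho(y^\star)$.
Suppose that $\rRM=a\one_{y^\star}+u$ with $u:\Y\to[0,\epsilon]$, and that $\epsilon+2\lambda K\le\eta\,p_0(1-\rho)$ for some $0\le\eta<a$.
Then
\[
t_\gamma\le\frac{|\Sc|}{(a-\eta)(1-\rho)^2}\Big(\frac1{p_0}-\frac1\rho\Big).
\]
\end{lemma}

\begin{proof}
Write $p=\pi_t(y^\star)$ and $h=\ln(\pi_t/\pi_0)$, and let $\E$ denote expectation under $\pi_t$.
Since $\E[\rG]\ge p\,(\rG(y^\star)+1)-1$, we have $p<\rho$ for all $t<t_\gamma$.
Differentiating the objective gives
\[
|\Sc|\,\dot\theta_{:,x}=a\,p\,(e_{y^\star}-\pi_t)+z,
\qquad
z_y:=\pi_t(y)\big[u(y)-\E u-\lambda\,(h(y)-\E h)\big].
\]
Here $h\le K$ and $\E h=\KL(\pi_t\|\pi_0)\ge0$, so $\E|h-\E h|=2\,\E\max\{h-\E h,0\}\le2K$.
Thus $\|z\|_1\le\epsilon+2\lambda K\le\eta\,p_0(1-\rho)$.
Also, $\|e_{y^\star}-\pi_t\|\ge\|e_{y^\star}-\pi_t\|_\infty=1-p$.
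Whenever $p_0\le p\le\rho$, it follows that
\begin{align*}
|\Sc|\frac{d}{dt}\ln p
&=\big\langle e_{y^\star}-\pi_t,\;a\,p\,(e_{y^\star}-\pi_t)+z\big\rangle\\
&\ge(1-p)\big[a\,p\,(1-p)-\eta\,p_0(1-\rho)\big]
\;\ge\;(a-\eta)(1-\rho)^2\,p\;>\;0.
\end{align*}
Hence $p$ never falls below $p_0$.
On $[0,t_\gamma)$, the quantity $1/p$ therefore decreases at rate at least $(a-\eta)(1-\rho)^2/|\Sc|$.
It starts at $1/p_0$ and stays above $1/\rho$, which proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}

For the first claim, take a reward model of the given accuracy and map its values into $[0,1/(5T)]$ by a strictly increasing affine function.
This preserves accuracy, and \eqref{eq:tabslow} gives the bound.

For the second claim, take a reward model of the given accuracy that ranks $y^\star$ strictly first.
Map its values in the same way into $[0,\epsilon]$, where $\epsilon=p_0(1-\rho)/8$, and then reset the reward of $y^\star$ to one.
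The ordering is unchanged.
The assumption on $\lambda$ gives $2\lambda K\le p_0(1-\rho)/8$, so Lemma~\ref{lem:fast} applies with $a=1$ and $\eta=1/4$.
The claim follows since $\frac34(1-\rho)^2\ge\frac14(1-\rho)^4$. \qed

\subsection{Proof of Theorem~\ref{thm:policies}}\label{app:policies}

Let $r_k=\frac9{16}\one_{y_k}$ for $k=1,2$, and suppose that $\pi_0\in\Pi_i$.
Since $\E_{\pi_0}|r_j|\le\frac9{16}T^{-2}$, inequality \eqref{eq:tabslow} shows that training with $r_j$ gives
\[
t_\gamma\ge\tfrac{32}{45}\,|\Sc|\big(1-e^{-\gamma/2}\big)T^2.
\]
This implies the first claim because $32/45>1/\sqrt2$ and $T\ge1$.

When training with $r_i$, we have $p_0:=\pi_0(y_i)\ge c$, and the assumption on $\lambda$ gives $2\lambda K\le p_0(1-\rho_i)/16$.
Lemma~\ref{lem:fast} with $a=9/16$, $\epsilon=0$, and $\eta=1/16$ yields
\[
t_\gamma\le\frac{2|\Sc|}{(1-\rho_i)^2}\Big(\frac1{p_0}-\frac1{\rho_i}\Big)\le\frac{2|\Sc|}{(1-\rho_i)^3}\Big(\frac1c-\frac1{\rho_i}\Big),
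\]
which is the second claim. \qed

\end{document}
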